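\documentclass[final,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{enumitem}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\OT}{OT}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tp}{\mathsf{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\begin{frontmatter}

\title{On the Number of Variables Needed for\\ Disjunctive Convex Hulls of Generalized Cross Polytopes}
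\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two exact linear descriptions are known for the convex hull $\D$ of a disjunction of $n+1$
generalized cross polytopes in $\R^d$. That of Balas is small but has about $nd$ auxiliary
variables. That of Qu and Lee has no auxiliary variables but exponentially many
inequalities. We show that, in general, no description has both a near-linear number of
variables and a polynomial number of inequalities. If the equality graph of a facet of $\D$
has girth at least $8$, then every extended formulation with $m$ inequalities needs one
variable for each arc of that graph, up to a factor $O(\log^4m)$. For $n=d$, this gives
explicit data, with entries in $\{1,2\}$, that require $\Omega(n^{4/3}/\log^4m)$ variables,
whereas counting facets cannot give more than $O(n)$. The bound is tight for these data up
to the logarithmic factor, and it persists under perturbation. The same bound holds for
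linear programs that compute, or approximate within any factor, the optimal transport cost
between two distributions on $n$ points. The main tool is a rank bound for vectors that are
supported on a few lines of a linear space. In the other direction, we show that Balas's
formulation is not optimal for random data: for independent and identically distributed
entries, $O(n^{5/3+\varepsilon})$ variables and polynomially many inequalities suffice.
\end{abstract}

\begin{keyword}
mixed-integer optimization \sep disjunction \sep generalized cross polytope \sep extended
formulation \sep auxiliary variable \sep optimal transport \sep operator scaling
\end{keyword}

\end{frontmatter}

\section{Introduction}

We study the convex hull $\D\subset\R^{d+n}$ of a disjunction of $n+1$ generalized cross
polytopes in $\R^d$, which was introduced by Qu and Lee \cite{QL1}. The classical formulation
of Balas \cite{Balas} describes $\D$ with few inequalities, at the price of a copy of the
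variables for each polytope. Avoiding those copies is a main reason to study disjunctive
hulls in their natural space (see also \cite{Vielma}). Qu and Lee \cite{QL2} recently found
all facets of $\D$, and showed that there are exponentially many.

This leaves open whether a modest number of auxiliary variables would do. The $2^d$ sign
patterns of a facet can be absorbed by $d$ variables for the absolute values, and $\D$ has
only $2^{O(n+d)}$ facets in all. So one may hope for a formulation of polynomial size with
roughly $n+d$ variables. Our main goal is to rule this out. The obstruction is a single
facet of $\D$. That facet is also a face of the basic polyhedra of optimal transport, so
the lower bound applies to them too. We also show that, for random data, polynomially
fewer than $nd$ variables suffice.

\medskip
\noindent {\bf Definitions and notation.}
We follow the notation of \cite{QL2}. Put $[d]:=\{1,\ldots,d\}$, $N:=\{1,\ldots,n\}$ and
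$N_0:=N\cup\{0\}$. The \emph{data} are vectors $\bm{a}^k\in\R^d_{++}$\,, for $k\in N_0$\,, and they
define the \emph{generalized cross polytopes}
\[
\Po_k:=\Bigl\{x\in\R^d:\sum_{i\in[d]}\bm{a}^k_i|x_i|\le1\Bigr\}.
\]
With $\mathbf{e}_1,\ldots,\mathbf{e}_n$ the unit vectors of $\R^n$ and $\mathbf{e}_0:=0$, we set
\[
\D:=\conv\bigcup_{k\in N_0}\bigl(\Po_k\times\{\mathbf{e}_k\}\bigr).
\]
We write the points of $\D$ as $(x,z)$, and we abbreviate $z_0:=1-\sum_{k\in N}z_k$\,.
Throughout, $\nu:=n+1+d$ and $\mu:=\min\{n+1,d\}$, and $\log$ is to base $2$.

A \emph{$(v,m)$-formulation} of a polyhedron $\mathcal{C}$ consists of a polyhedron
$\mathcal{Q}\subset\R^v$, defined by at most $m$ linear inequalities and any number of linear
equations, and an affine map that sends $\mathcal{Q}$ onto $\mathcal{C}$. We always assume that
$m\ge1$. The number $v$ counts all variables, and the coefficients are arbitrary real
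numbers. If $\mathcal{C}$ has a $(v,m)$-formulation, then so do its faces and its affine
images.

\medskip
\noindent {\bf Organization and contributions.}
In \S\ref{sec:prior}, we recall the two descriptions of $\D$ and the known ways of bounding
the number of variables.
In \S\ref{sec:hall}, we pass from a formulation to its slack vectors, and we show that, for
a graph with few short paths, many of these vectors are supported on a few neighborhoods
(Lemma~\ref{lem:local}).
In \S\ref{sec:rank}, we prove that such vectors have nearly full rank
(Theorem~\ref{thm:rank}).
In \S\ref{sec:lower}, we obtain our main result (Theorem~\ref{thm:main} and
Corollary~\ref{cor:facet}). In particular, if a facet of $\D$ has an equality graph of girth
at least $8$ with arc set $E$, then every $(v,m)$-formulation of $\D$ satisfies
\[
v+1\ \ge\ \frac{|E|}{2^{15}\log^4(m+1)}\,.
\]
For $n=d$, we deduce that $n^{4/3-o(1)}$ variables can be necessary even if $2^{n^{o(1)}}$
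inequalities are allowed (Theorem~\ref{thm:explicit}). We extend this to mixed-integer
formulations with an arbitrary encoding of the disjunction (Corollary~\ref{cor:sharp}) and to
optimal transport (Corollary~\ref{cor:ot}). We also show that, on every graph of girth at
least $7$, the usual flow formulation of the earth mover's distance has an essentially
optimal number of variables (Corollary~\ref{cor:emd}).
In \S\ref{sec:random}, we give a new exact formulation of $\D$ (Theorem~\ref{thm:upper}). For
independent and identically distributed data, it has polynomial size and
$O(\nu\mu^{2/3+\varepsilon}\log\nu)$ variables, against about $\nu\mu$ for that of Balas
(Corollary~\ref{cor:iid}). For some distributions, $(nd)^{2/3-\varepsilon}$ variables are
needed, up to the factor $O(\log^4(m+1))$ (Corollary~\ref{cor:iidlower}). We do not determine
the worst case over all data; for $n=d$, its exponent lies between $4/3$ and $2$.

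\section{Known descriptions and bounds}\label{sec:prior}

For $\alpha\in\R^d_{++}$ and $k\in N_0$\,, let $M_k(\alpha):=\max_{i\in[d]}\alpha_i/\bm{a}^k_i$\,.
When $M_0(\alpha)=1$ and $s\in\{\pm1\}^d$, the \emph{normalized support inequality} of
\cite{QL2} can be written as
\begin{equation}\tag{$F(\alpha,s)$}
\sum_{i\in[d]}s_i\alpha_ix_i\le\sum_{k\in N_0}M_k(\alpha)z_k\,.
\end{equation}
Its \emph{equality graph} $G(\alpha)$ is the bipartite graph on $N_0\sqcup[d]$ with arc set
$E(\alpha):=\{(k,i):\alpha_i=M_k(\alpha)\bm{a}^k_i\}$. Let $\hat{\xi}^{k,i}$ be the vertex of
$\D$ that has $z=\mathbf{e}_k$\,, $x_i=s_i/\bm{a}^k_i$\,, and $x_j=0$ for $j\ne i$.

\begin{theorem}[{\cite[Sections 3 and 5]{QL2}}]\label{thm:QL}
The inequalities $F(\alpha,s)$ and $z_k\ge0$, for $k\in N_0$\,, describe $\D$. The face
described by $F(\alpha,s)$ has the vertices $\hat{\xi}^{k,i}$, for $(k,i)\in E(\alpha)$, and it
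is a facet exactly when $G(\alpha)$ is connected. The number of facets of $\D$ is at most
$n+1+2^d\binom{n+d-1}{n}$, with equality on a dense open set of data.
\end{theorem}

The formulation of \cite{Balas} takes the following form here: $(x,z)\in\D$ if and only if
there is a $y\in\R^{N_0\times[d]}_+$ with
\begin{equation}\label{eq:balas}
|x_i|\le\sum_{k\in N_0}y_{k,i}\quad(i\in[d]),\qquad
\sum_{i\in[d]}\bm{a}^k_i\,y_{k,i}\le z_k\quad(k\in N_0).
\end{equation}

The closest earlier work on our question is by Conforti, Di Summa and Faenza \cite{CDF}.
They proved that, for suitable pairs of polytopes in $\R^d$, every polynomial-size
formulation of the convex hull of the union has $\Omega(d)$ auxiliary variables. Their
argument is that $m$ inequalities and $q$ auxiliary variables yield at most $(m+1)^{q+1}$
facets. By Theorem~\ref{thm:QL}, it cannot give more than $O(n+d)$ for $\D$. Counting degrees
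of freedom, as in \cite{Padrol}, compares the roughly $mv$ coefficients of a formulation with
the $(n+1)d$ entries of the data, and so it says nothing once $m\ge(n+1)d$. The faces that we
use are edge polytopes of bipartite graphs. For these and for the related stable set
polytopes, \cite{HT,AFFHM} study the least number of \emph{inequalities}. A lower bound on
that number does not bound $v$ when $m$ is allowed to be larger.

\section{Hall cones and slack vectors}\label{sec:hall}

In this section, we replace a formulation by a set of nonnegative vectors whose cardinality
reflects $m$ and whose rank reflects $v$ (Lemma~\ref{lem:slack}). We then use randomly chosen
Hall inequalities to locate many of these vectors (Lemma~\ref{lem:local}).

\medskip
\noindent {\bf Graph conventions.}
Let $G$ be a bipartite graph with sides $K$ and $I$ and nonempty arc set $E\subset K\times I$.
We call the nodes of $K$ \emph{rows} and those of $I$ \emph{columns}, and we write
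$\Gamma(\cdot)$ for the set of neighbors of a node or of a set of nodes. For a positive
integer $\kappa$, we call $G$ \emph{$\kappa$-thin} if any row and any column are joined by at
most $\kappa$ paths of length $1$ or $3$. A bipartite graph of girth at least $8$ is $1$-thin,
because two such paths would give a cycle of length at most $6$. In a $\kappa$-thin graph,
\begin{equation}\label{eq:codegree}
|\Gamma(j)\cap\Gamma(j')|\le\kappa,\quad\mbox{for distinct columns } j,j'.
\end{equation}
Indeed, if $l$ is a common neighbor, then $l$ is joined to $j$ by an arc, and by the path
$l-j'-l'-j$ for each other common neighbor $l'$.

\medskip
\noindent {\bf Hall families.}
For $e=(k,i)\in E$, let $g_e\in\R^K\times\R^I$ have ones in positions $k$ and $i$ and zeros
elsewhere. The \emph{edge polytope} of $G$ is the convex hull of the $g_e$\,, and the
\emph{Hall cone} $\K(G)$ is their conic hull. We say that a polyhedron \emph{generates}
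$\K(G)$ if it is contained in $\K(G)$ and contains a positive multiple of each $g_e$\,. For
$k\in K$ and $S\subset I$, the linear functions
\begin{equation}\label{eq:hall}
(p,q)\mapsto p_k\,,\qquad (p,q)\mapsto\sum_{l\in\Gamma(S)}p_l-\sum_{j\in S}q_j
\end{equation}
are nonnegative on $\K(G)$. Let $\rho_k\,,\sigma_S\in\{0,1\}^E$ list their values at the
$g_e$\,. So $\rho_k$ indicates the arcs at row $k$, and $\sigma_S$ indicates the arcs $(l,j)$
with $l\in\Gamma(S)$ and $j\notin S$. A \emph{Hall family} for $G$ is a finite set
$\U\subset\R^E_+$ whose conic hull contains all $\rho_k$ and all $\sigma_S$\,. The \emph{rank}
of a family of vectors is the dimension of its span.

The next lemma is the factorization argument of Yannakakis \cite{Yannakakis}, with the rank
recorded.

\begin{lemma}\label{lem:slack}
If a polyhedron that generates $\K(G)$ has a $(v,m)$-formulation, then $G$ has a Hall family
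with at most $m+1$ vectors and rank at most $v+1$.
\end{lemma}

\begin{proof}
Let $f_1\ge0,\ldots,f_m\ge0$ be the inequalities of $\mathcal{Q}$, where the $f_r$ are affine
functions on $\R^v$, and let $f_0:=1$. For each $e\in E$, choose $\zeta^e\in\mathcal{Q}$ whose
image is $\beta_eg_e$ with $\beta_e>0$. Define $u_r\in\R^E_+$ by
$u_r(e):=f_r(\zeta^e)/\beta_e$\,, for $r=0,\ldots,m$. The affine functions on $\R^v$ form a space
of dimension $v+1$, so the $u_r$ have rank at most $v+1$. Each function in \eqref{eq:hall}
pulls back to an affine function that is nonnegative on $\mathcal{Q}$. By the affine Farkas
lemma, it agrees on $\mathcal{Q}$ with a nonnegative combination of $f_0\,,\ldots,f_m$\,. We
evaluate at $\zeta^e$ and divide by $\beta_e$\,.
\end{proof}

A \emph{line} of $G$ is a set of rows of the form $\Gamma(j)$, for $j\in I$, or $\{l\}$, for
$l\in K$. The \emph{row support} of $u\in\R^E$ is the set of rows that meet an arc $e$ with
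$u(e)\ne0$. We write $\Pi_ku\in\R^{\Gamma(k)}$ for the restriction of $u$ to the arcs at row
$k$. The next proof uses the principle that a slack vector that takes part in a noticeable
fraction of a large set of valid inequalities can constrain only a few of the random choices
behind them. A more refined use of this principle appears in \cite{CLRS}.

\begin{lemma}\label{lem:local}
Let $G$ be $\kappa$-thin, let $\U$ be a Hall family for $G$ with at most $m+1$ vectors, and let
$t:=\kappa2^{\kappa+1}\log(m+1)$. For $k\in K$, let $\U_k$ consist of the $u\in\U$ whose row
support is covered by $\{k\}$ and at most $t-1$ lines that do not contain $k$. Then the
vectors $\Pi_ku$, for $u\in\U_k$\,, span $\R^{\Gamma(k)}$.
\end{lemma}

\begin{proof}
Let $V$ be the span of these vectors. A member of $\U$ that has a positive coefficient in a
representation of $\rho_k$ has row support inside $\{k\}$. So $V$ contains the all-ones vector
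$\mathbf{1}$. It suffices to show, for each $i\in\Gamma(k)$, that $V$ contains the vector
$\mathbf{1}_{-i}$ that is $0$ at $i$ and $1$ elsewhere. Fix $i$, and let
\[
B:=\{j\in I\setminus\Gamma(k):\Gamma(j)\cap\Gamma(i)\ne\emptyset\}.
\]
For every $R\subset B$, we have $\Pi_k\sigma_{R\cup\{i\}}=\mathbf{1}_{-i}$\,.

We say that $u\in\U$ \emph{fits} $R$ if $u$ vanishes wherever $\sigma_{R\cup\{i\}}$ does. We call
$u$ \emph{frequent} if it fits a uniformly random $R\subset B$ with probability at least
$1/(m+1)$. By the union bound, there is an $R$ that only frequent vectors fit. For this $R$,
the vector $\sigma_{R\cup\{i\}}$ is a nonnegative combination of frequent vectors. So it remains
to show that every frequent $u$ lies in $\U_k$\,. We cover the rows $l\ne k$ of its row support
in two steps. Note that $k\notin\Gamma(j)$ for all $j\in B$.

\emph{Rows in $\Gamma(i)$.} If $l$ and $k$ have a common neighbor $j\ne i$, then $k-j-l-i$ is a
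path. Because $(k,i)$ is an arc, there are at most $\kappa-1$ such rows $l$, and we cover them
by singletons. For any other $l$, choose $j$ with $u(l,j)>0$. Then $j\ne i$, because $u$ fits
some $R$. Hence $j\notin\Gamma(k)$, and so $j$ belongs to
\[
J_0:=\{j\in B: u(l',j)>0\mbox{ for some }l'\in\Gamma(j)\}.
\]
The lines $\Gamma(j)$, for $j\in J_0$\,, therefore cover these rows. If $u$ fits $R$, then
$R\cap J_0=\emptyset$. Thus $2^{-|J_0|}\ge1/(m+1)$, that is, $|J_0|\le\log(m+1)$.

\emph{Rows outside $\Gamma(i)$.} For such a row $l$, let $B_l:=B\cap\Gamma(l)$. Each $j\in B_l$
lies on a path $l-j-l'-i$, so $|B_l|\le\kappa$. If $u$ fits $R$, then $l\in\Gamma(R)$, that is,
$R$ meets $B_l$\,. In particular, $B_l\ne\emptyset$. Choose a maximal collection of pairwise
disjoint sets among these $B_l$\,. Let $h$ be their number and $J_1$ their union. The events
that $R$ meets them are independent, so $(1-2^{-\kappa})^h\ge1/(m+1)$. Hence
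$|J_1|\le\kappa h\le\kappa2^\kappa\log(m+1)$. By maximality, every $B_l$ meets $J_1$\,, so the lines
$\Gamma(j)$, for $j\in J_1$\,, cover these rows.

We have used at most $\kappa-1+(1+\kappa2^\kappa)\log(m+1)\le t-1$ lines, and none of them
contains $k$.
\end{proof}

\begin{remark}
Counting nonzero entries is not enough to finish. If $G$ is $\Delta$-regular, then one line
carries $\Delta^2$ arcs. So that count gives a rank of at most about $|E|/\Delta^2$, which is
less than the trivial bound $|K|$. We must use the fact that distinct lines are nearly
disjoint.
\end{remark}

\section{Scaling and a rank bound}\label{sec:rank}

We now show that vectors of the kind found in Lemma~\ref{lem:local} have large rank
(Theorem~\ref{thm:rank}). We follow the strategy of the rank bounds for design matrices
\cite{BDWY,DSW} and for their block version \cite{DGOS}: change the inner product so that
the mass is evenly spread, and then bound the off-diagonal part of a Gram matrix. Those
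bounds do not apply directly, because two of our vectors may share entire lines, and two
rows may lie in the supports of many common vectors. Our remedy is to sample the vectors,
to split each sampled vector along its lines, and to scale the \emph{distribution} of the
resulting subspaces (Lemmas~\ref{lem:scaling} and~\ref{lem:disjoint}).

\medskip
\noindent {\bf Graded spaces.}
Let $X=\bigoplus_{k\in K}X_k$ be a finite-dimensional real vector space. Let $\Pi_k$ be the
projection onto $X_k$\,, and let $\Pi_L:=\sum_{k\in L}\Pi_k$ for $L\subset K$. A vector $w$ is
\emph{supported on} $L$ if $\Pi_Lw=w$. A subspace is \emph{graded} if it is a sum of subspaces
of the $X_k$\,. An inner product is \emph{graded} if it makes the $X_k$ mutually orthogonal.

The following is a graded, one-sided form of the scaling theorems of
\cite{Barthe,Forster,BCCT}. We include a proof, by the usual variational method.

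\begin{lemma}\label{lem:scaling}
Let $Y_1\,,\ldots,Y_h$ be subspaces of $X$, let $p_1\,,\ldots,p_h\ge0$, and let $\theta>0$. Suppose
that
\begin{equation}\label{eq:stable}
\sum_{a=1}^hp_a\dim(Y_a\cap Z)\le\theta\dim Z,\quad\mbox{for every graded subspace }Z.
\end{equation}
Then $X$ has a graded inner product for which the orthogonal projections $P_a$ onto the $Y_a$
satisfy $\sum_{a}p_a\,\Pi_kP_a\Pi_k\preceq2\theta\,\Pi_k$\,, for every $k\in K$.
\end{lemma}

\begin{proof}
We may assume that no $Y_a$ is zero. Identify $X$ with $\R^D$ so that the $X_k$ are coordinate
blocks, and let the columns of $U_a$ form an orthonormal basis of $Y_a$\,. On the
block-diagonal symmetric matrices $H$ with $0\prec H\preceq \mathrm{Id}$, define
\[
\Phi(H):=\sum_{a}p_a\ln\det(U_a^\tp HU_a)-2\theta\ln\det H.
\]

\emph{The infimum is attained.} Take a minimizing sequence on which $\Phi\le\Phi(\mathrm{Id})=0$.
Write each term as $H=\sum_{b=1}^De^{-\lambda_b}f_bf_b^\tp$, where
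$\lambda_1\ge\cdots\ge\lambda_D\ge\lambda_{D+1}:=0$, and where $f_1\,,\ldots,f_D$ is an orthonormal
basis, each vector of which lies in a single block. After passing to a subsequence, these
bases converge to a basis $f^*_1\,,\ldots,f^*_D$ of the same kind. The subspaces
$Z_b:=\spn\{f^*_1\,,\ldots,f^*_b\}$ are graded. Let
\[
T_a:=\{b:\dim(Y_a\cap Z_b)>\dim(Y_a\cap Z_{b-1})\},
\]
so that $|T_a\cap[b]|=\dim(Y_a\cap Z_b)$. The space $Y_a$ has a basis with one vector in
$Z_b\setminus Z_{b-1}$ for each $b\in T_a$\,. By triangularity, the square matrix with rows
$(f^*_b)^\tp U_a$\,, for $b\in T_a$\,, is nonsingular. All terms in the Cauchy--Binet expansion of
$\det(U_a^\tp HU_a)$ are nonnegative. Keeping only the term for $T_a$\,, we find a constant $c>0$
such that, far enough along the sequence,
\[
\det(U_a^\tp HU_a)\ge c\,\exp\Bigl(-\sum_{b\in T_a}\lambda_b\Bigr),\quad\mbox{for all }a.
\]
By summation by parts and \eqref{eq:stable},
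\[
\sum_ap_a\sum_{b\in T_a}\lambda_b
=\sum_{b=1}^D(\lambda_b-\lambda_{b+1})\sum_ap_a\dim(Y_a\cap Z_b)
\le\theta\sum_{b=1}^D\lambda_b\,.
\]
Hence $0\ge\Phi(H)\ge\theta\sum_b\lambda_b+(\sum_ap_a)\ln c$. So the $\lambda_b$ stay bounded, and a
subsequence converges to a minimizer $H$.

\emph{First-order condition.} Let $C\succeq0$ be block diagonal. For small $\tau\ge0$, the
matrix $H^{1/2}(\mathrm{Id}-\tau C)H^{1/2}$ is feasible. The derivative of $\Phi$ along this path at
$\tau=0$ is therefore nonnegative, which says that
\[
\sum_ap_a\tr(CP'_a)\le2\theta\tr C,
\]
where $P'_a:=H^{1/2}U_a(U_a^\tp HU_a)^{-1}U_a^\tp H^{1/2}$ is the standard orthogonal projection
onto $H^{1/2}Y_a$\,. Taking $C=ww^\tp$ with $w\in X_k$ gives
$\sum_ap_a\Pi_kP'_a\Pi_k\preceq2\theta\,\Pi_k$\,. Finally, $H^{1/2}$ commutes with each $\Pi_k$\,, and
it is an isometry from the graded inner product $\langle w,w'\rangle:=w^\tp Hw'$ to the standard
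one. So this inner product has the required property.
\end{proof}

\medskip
\noindent {\bf Local families.}
Fix a positive integer $\kappa$ and a real number $t\ge1$. Let $(L_j)_{j\in J}$ be a finite
indexed family of subsets of $K$, again called \emph{lines}, such that
$|L_j\cap L_{j'}|\le\kappa$ whenever $j\ne j'$. A finite indexed family $(w_e)_{e\in E}$ of vectors
in $X$ is \emph{$t$-local} if each $e$ has a \emph{center} $k(e)\in K$ and a set $J_e\subset J$
such that:
\begin{enumerate}[label=(\alph*)]
\item $|J_e|\le t-1$, and $k(e)\notin L_j$ for all $j\in J_e$\,;
\item $w_e$ is supported on $\{k(e)\}\cup\bigcup_{j\in J_e}L_j$\,;
\item the vectors $\Pi_{k(e)}w_e$\,, for $e\in E$, are linearly independent.
\end{enumerate}
Nothing is assumed about the lengths of the lines or the magnitudes of the entries.

\begin{lemma}\label{lem:disjoint}
Let $(w_e)_{e\in E}$ be $t$-local, and suppose that, for each $e$, the lines $L_j$ with
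$j\in J_e$ are pairwise disjoint. Then the rank of the family is at least
$|E|/(64\kappa t^2)$.
\end{lemma}

\begin{proof}
For each $k\in K$, add to $J$ a new index $k^*$ with $L_{k^*}:=\{k\}$, and add $k(e)^*$ to $J_e$\,.
Lines with distinct indices still share at most $\kappa$ elements. Now $|J_e|\le t$, the lines
indexed by $J_e$ are pairwise disjoint, and
\begin{equation}\label{eq:split}
w_e=\sum_{j\in J_e}\Pi_{L_j}w_e\,.
\end{equation}

\emph{Sampling.} Set $\theta:=1/(8\kappa t)$ and $\delta:=\theta/(4t)=1/(32\kappa t^2)$. Let
$A\subset E$ contain each element independently with probability $\delta$, and define the random
subspaces
\[
Y_j:=\spn\{\Pi_{L_j}w_e: e\in A,\ j\in J_e\},\quad\mbox{for }j\in J.
\]
Then
\begin{equation}\label{eq:totaldim}
\Ex\sum_{j\in J}\dim Y_j\le\delta t|E|.
\end{equation}
If $j\ne j'$ and $L_j\cap L_{j'}\ne\emptyset$, then no $J_e$ contains both $j$ and $j'$. In that
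case, $Y_j$ and $Y_{j'}$ are independent random subspaces.

\emph{Removing a small subspace.} As in the construction of a Harder--Narasimhan
filtration, choose a graded subspace $Z$ that maximizes
\[
\Ex\sum_{j\in J}\dim(Y_j\cap Z)-\theta\dim Z.
\]
This function takes finitely many values, so $Z$ exists, and $Z$ does not depend on $A$.
Comparing with the zero subspace and using \eqref{eq:totaldim}, we get
$\dim Z\le\delta t|E|/\theta=|E|/4$.

We use a bar for images in the graded space $\bar{X}:=X/Z$, and we keep the symbol $\Pi_k$ for
its projections. Every graded subspace of $\bar{X}$ is $\bar{Z}'$ for a graded $Z'\supset Z$, and
$\dim(\bar{Y}_j\cap\bar{Z}')=\dim(Y_j\cap Z')-\dim(Y_j\cap Z)$. So the choice of $Z$ gives
\[
\Ex\sum_{j\in J}\dim(\bar{Y}_j\cap\bar{Z}')\le\theta\dim\bar{Z}'.
\]
We apply Lemma~\ref{lem:scaling} in $\bar{X}$, with one subspace for each $j$ and each outcome
of $A$, weighted by the probability of that outcome. We obtain a graded inner product that
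does not depend on $A$. Let $P_j$ be the random orthogonal projection onto $\bar{Y}_j$\,, and let
$C_{j,k}:=\Ex\,\Pi_kP_j\Pi_k\succeq0$ and $C_k:=\sum_jC_{j,k}$\,. Then
\begin{equation}\label{eq:spread}
C_k\preceq2\theta\,\Pi_k\quad(k\in K),\qquad
\sum_{k\in K}\tr C_k=\Ex\sum_{j\in J}\dim\bar{Y}_j\le\delta t|E|.
\end{equation}

\emph{The sum of the $\bar{Y}_j$ is nearly direct.} Let
$\Sigma:\bigoplus_{j}\bar{Y}_j\to\bar{X}$ be the summation map on the external orthogonal direct
sum. The diagonal blocks of the self-adjoint operator $\Sigma^*\Sigma-\mathrm{Id}$ are zero, and its
block $(j,j')$ is the restriction of $P_j$ to $\bar{Y}_{j'}$\,. It acts as $-1$ on $\ker\Sigma$. So,
in terms of the Frobenius norm,
\[
\dim\ker\Sigma\le\|\Sigma^*\Sigma-\mathrm{Id}\|_F^2=\sum_{j\ne j'}\|P_jP_{j'}\|_F^2\,.
\]
Because $\bar{Y}_j$ is supported on $L_j$\,, we have
$P_jP_{j'}=\sum_{k\in L_j\cap L_{j'}}P_j\Pi_kP_{j'}$\,. This sum has at most $\kappa$ terms, so
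\[
\|P_jP_{j'}\|_F^2\le\kappa\sum_{k\in L_j\cap L_{j'}}\|P_j\Pi_kP_{j'}\|_F^2
=\kappa\sum_{k\in L_j\cap L_{j'}}\tr\bigl((\Pi_kP_j\Pi_k)(\Pi_kP_{j'}\Pi_k)\bigr).
\]
Whenever the last sum is nonempty, $P_j$ and $P_{j'}$ are independent. Taking expectations and
using \eqref{eq:spread}, we obtain
\begin{equation}\label{eq:kernel}
\Ex\dim\ker\Sigma\le\kappa\sum_{k}\sum_{j\ne j'}\tr(C_{j,k}C_{j',k})
\le\kappa\sum_k\tr(C_k^2)\le2\kappa\theta\delta t|E|=\frac{\delta|E|}{4}\,.
\end{equation}

\emph{Counting.} By (c), there is a set $E^*\subset E$, not depending on $A$, with
$|E^*|\ge|E|-\dim Z\ge3|E|/4$, for which the images in $\bar{X}$ of the vectors $\Pi_{k(e)}w_e$
are linearly independent. For $e\in A\cap E^*$, define $\tilde{w}_e\in\bigoplus_j\bar{Y}_j$ as
follows: its component $j$ is the image of $\Pi_{L_j}w_e$ if $j\in J_e$\,, and zero otherwise. The
only new index in $J_e$ is $k(e)^*$, so the components at the new indices already show that the
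$\tilde{w}_e$ are linearly independent. By \eqref{eq:split}, $\Sigma\tilde{w}_e=\bar{w}_e$\,. Hence, for
every outcome of $A$, the rank of $(w_e)_{e\in E}$ is at least $|A\cap E^*|-\dim\ker\Sigma$. By
\eqref{eq:kernel}, the expectation of this number is at least
$\delta|E|/2=|E|/(64\kappa t^2)$.
\end{proof}

\begin{theorem}\label{thm:rank}
Every $t$-local family $(w_e)_{e\in E}$ has rank at least $|E|/(128\kappa^2t^4)$.
\end{theorem}

\begin{proof}
Let $O_e$ be the set of elements of $K$ that lie in $L_j$ for at least two indices $j\in J_e$\,.
Then $|O_e|\le\kappa t^2/2$ and $k(e)\notin O_e$\,. Let $K'\subset K$ contain each element
independently with probability $1/(\kappa t^2)$, and let
\[
E':=\{e\in E:k(e)\in K',\ O_e\cap K'=\emptyset\}.
\]
Each $e$ lies in $E'$ with probability at least $1/(2\kappa t^2)$. So we can fix $K'$ with
$|E'|\ge|E|/(2\kappa t^2)$. The family $(\Pi_{K'}w_e)_{e\in E'}$ and the lines $L_j\cap K'$ satisfy
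the hypotheses of Lemma~\ref{lem:disjoint}, and projecting does not increase the rank.
\end{proof}

\section{Lower bounds on the number of variables}\label{sec:lower}

We now combine the two preceding sections, and we apply the result first to disjunctions
and then to optimal transport. Let $c_\kappa:=2^{4\kappa+11}\kappa^6$, so that $c_1=2^{15}$. We have
not tried to optimize these constants.

\begin{theorem}\label{thm:main}
Let $G$ be a $\kappa$-thin bipartite graph with arc set $E$. Every Hall family for $G$ with at
most $m+1$ vectors has rank at least $|E|/(c_\kappa\log^4(m+1))$. Consequently, every
$(v,m)$-formulation of a polyhedron that generates $\K(G)$ satisfies
\[
v+1\ \ge\ \frac{|E|}{c_\kappa\log^4(m+1)}\,.
\]
\end{theorem}

\begin{proof}
Let $X:=\R^E=\bigoplus_{k\in K}\R^{\Gamma(k)}$, and index the lines of $G$ by $I\sqcup K$. By
\eqref{eq:codegree}, lines with distinct indices share at most $\kappa$ rows. By
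Lemma~\ref{lem:local}, for each $k$ we can choose $|\Gamma(k)|$ vectors of $\U_k$ whose
restrictions to row $k$ form a basis of $\R^{\Gamma(k)}$. We give them the center $k$. Together,
these choices form a $t$-local family with $|E|$ members, where
$t=\kappa2^{\kappa+1}\log(m+1)$. (The family is indexed, so a vector may occur with several
centers.) Theorem~\ref{thm:rank} gives the first statement, and Lemma~\ref{lem:slack} then gives
the second.
\end{proof}

The edge polytope has a $(|E|,|E|)$-formulation. So, for every $\kappa$-thin graph and every
$m\ge|E|$, Theorem~\ref{thm:main} determines the least number of variables for that polytope up
to a factor $O_\kappa(\log^4(m+1))$.

\begin{corollary}\label{cor:facet}
If the equality graph $G(\alpha)$ of some normalized support inequality is $\kappa$-thin, then
every $(v,m)$-formulation of $\D$ satisfies $v+1\ge|E(\alpha)|/(c_\kappa\log^4(m+1))$.
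\end{corollary}

\begin{proof}
The affine map $(x,z)\mapsto\bigl((M_k(\alpha)z_k)_{k\in N_0}\,,(s_i\alpha_ix_i)_{i\in[d]}\bigr)$
sends $\hat{\xi}^{k,i}$ to $M_k(\alpha)g_{(k,i)}$\,, for each $(k,i)\in E(\alpha)$. By
Theorem~\ref{thm:QL}, it sends the face described by $F(\alpha,s)$ to a polytope that generates
$\K(G(\alpha))$.
\end{proof}

\begin{example}
Some hypothesis on the graph is needed. If all $\bm{a}^k$ are equal, then $G(\bm{a}^0)$ is
complete bipartite and has $(n+1)d$ arcs. But $\D$ is then the product of $\Po_0$ and a simplex,
and it has a formulation with $O(n+d)$ variables and inequalities.
\end{example}

\begin{example}\label{ex:wenger}
We recall a dense $1$-thin graph, due to Wenger \cite{Wenger}. Let $\pi$ be a prime. The rows
are the points of $\mathbb{F}_\pi^3$\,. The columns are the affine lines with a direction of the
form $(1,b,b^2)$, for $b\in\mathbb{F}_\pi$\,, and the arcs are the incidences. There are $\pi^3$ rows,
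$\pi^3$ columns and $\pi^4$ arcs. Two affine lines share at most one point, so there is no cycle
of length $4$. A cycle of length $6$ would give three distinct directions that are linearly
dependent, which the Vandermonde determinant excludes. If $\mu\ge8$, then Bertrand's postulate
provides a prime with $\mu^{1/3}/2\le\pi\le\mu^{1/3}$. Adding isolated nodes, we obtain a $1$-thin
graph $G^\circ$ on $N_0\sqcup[d]$ whose arc set $E^\circ$ satisfies
$\mu^{4/3}/16\le|E^\circ|\le\mu^{4/3}$.
\end{example}

\begin{theorem}\label{thm:explicit}
Let $\mu\ge8$, and let $\bm{a}^k_i:=1$ for $(k,i)\in E^\circ$ and $\bm{a}^k_i:=2$ otherwise.
\begin{enumerate}
\item Every $(v,m)$-formulation of $\D$ satisfies
\begin{equation}\label{eq:explicit}
v+1\ \ge\ \frac{\mu^{4/3}}{2^{19}\log^4(m+1)}\,.
\end{equation}
\item The same holds for all data in some neighborhood of $\bm{a}$. In particular, it holds for
data with the maximum number of facets.
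\item For the data $\bm{a}$, there is a formulation of $\D$ with at most $\mu^{4/3}+O(n+d)$
variables and at most as many inequalities.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(1)}. The inequality $\sum_ix_i\le1$ is valid for $\D$. Its tight vertices are the
$\hat{\xi}^{k,i}$ with $s=(1,\ldots,1)$ and $(k,i)\in E^\circ$. So the map
$(x,z)\mapsto(p,q):=((z_k)_{k\in N_0}\,,x)$ sends a face of $\D$ onto the edge polytope of
$G^\circ$, and Theorem~\ref{thm:main} applies.

\emph{(2)}. Only finitely many pairs $(v,m)$ violate \eqref{eq:explicit}. So, if the claim
fails, there are one such pair and a sequence of data converging to $\bm{a}$ whose hulls
$\D_1\,,\D_2\,,\ldots$ all have $(v,m)$-formulations. We label the vertices of each hull by
$N_0\times[d]\times\{\pm1\}$; they depend continuously on the data.

For each $h$, the proof of Lemma~\ref{lem:slack}, applied to all vertices of $\D_h$\,, gives
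nonnegative vectors $u^h_0\,,\ldots,u^h_m$ of rank at most $v+1$. Their conic hull contains the
vector of vertex values of every affine function that is nonnegative on $\D_h$\,. We replace any
zero vector by the all-ones vector $u^h_0$\,, and we scale each vector to have sum $1$. After
passing to a subsequence, they converge to nonnegative vectors $u_0\,,\ldots,u_m$ of rank at most
$v+1$.

Let $f$ be affine and nonnegative on $\D$. Then $f+\varepsilon_h\ge0$ on $\D_h$\,, for some
$\varepsilon_h\to0$. The coefficients that represent $f+\varepsilon_h$ are nonnegative and add up to
the sum of its vertex values, so they are bounded. Hence the vector of vertex values of $f$
lies in the conic hull of $u_0\,,\ldots,u_m$\,. Each function in \eqref{eq:hall} for $G^\circ$, with
$(p,q)$ as in (1), becomes nonnegative on $\D$ when we add a large multiple of $1-\sum_ix_i$\,.
So the restrictions of the $u_r$ to the tight vertices from (1) form a Hall family for
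$G^\circ$. This contradicts Theorem~\ref{thm:main}. The last assertion follows from
Theorem~\ref{thm:QL}.

\emph{(3)}. We use nonnegative variables $y_{k,i}$ for $(k,i)\in E^\circ$, $\xi_i$ for $i\in[d]$, and
$\zeta_k$ for $k\in N_0$\,, with the constraints
\[
|x_i|\le\xi_i+\sum_{k\in\Gamma(i)}y_{k,i}\,,\qquad
\zeta_k+\sum_{i\in\Gamma(k)}y_{k,i}\le z_k\,,\qquad
2\sum_{i}\xi_i\le\sum_k\zeta_k\,.
\]
A solution of \eqref{eq:balas} gives a solution of this system, by collecting the terms outside
$E^\circ$ into $\xi$ and $\zeta$. Conversely, given a solution of this system, extend $y$ by zeros
and add $\xi_i\zeta_k/\sum_l\zeta_l$ to each $y_{k,i}$ (if $\zeta=0$, then $\xi=0$, and we add nothing).
Because $\bm{a}^k_i\le2$, the result satisfies \eqref{eq:balas}.
\end{proof}

The bound does not depend on the use of one indicator variable per polytope. A mixed-integer
formulation of a union of polytopes is \emph{sharp} if its linear relaxation projects onto the
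convex hull of the union.

\begin{corollary}\label{cor:sharp}
Let $\mu\ge8$. There are $n+1$ translated generalized cross polytopes in $\R^\nu$ such that every
sharp mixed-integer formulation of their union, with $v$ variables and $m$ inequalities,
satisfies \eqref{eq:explicit}.
\end{corollary}

\begin{proof}
Let $\bm{a}$ be as in Theorem~\ref{thm:explicit}, and let $p^k$, for $k\in N_0$\,, be the unit
vectors of $\R^{N_0}$. Consider the polytopes
\[
\Bigl\{(p,q)\in\R^{N_0}\times\R^d:\|p-p^k\|_1+\sum_{i\in[d]}\bm{a}^k_i|q_i|\le1\Bigr\},
\quad\mbox{for }k\in N_0\,.
\]
The inequality $\sum_iq_i\le1$ is valid for the convex hull of their union, and the face that it
describes is the edge polytope of $G^\circ$.
\end{proof}

\medskip
\noindent {\bf Optimal transport.}
For a cost matrix $c\in\R^{\mu\times\mu}_+$ and probability vectors $p,q\in\R^\mu$, let $\OT_c(p,q)$
be the minimum of $\sum_{k,i}c_{k,i}y_{k,i}$ over the nonnegative matrices $y$ with row sums $p$
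and column sums $q$. For a real number $\gamma\ge1$, a linear program \emph{$\gamma$-approximates}
$\OT_c$ if its objective and its constraint matrix are fixed, its right-hand side is an affine
function of $(p,q)$, and its minimum always lies between $\OT_c(p,q)$ and $\gamma\OT_c(p,q)$. The
program may depend on $c$ in any way.

\begin{corollary}\label{cor:ot}
For each $\mu\ge8$, there is a $c\in\{0,1\}^{\mu\times\mu}$ such that, for every $\gamma\ge1$, every
linear program with $v$ variables and $m$ inequalities that $\gamma$-approximates $\OT_c$
satisfies
\[
v+2\mu+1\ \ge\ \frac{\mu^{4/3}}{2^{19}\log^4(m+2\mu+2)}\,.
\]
\end{corollary}

\begin{proof}
Take $n+1=d=\mu$, and let $c$ be $0$ on $E^\circ$ and $1$ elsewhere. The minimum of the program is
zero exactly when $(p,q)$ lies in the edge polytope of $G^\circ$. We regard $p$ and $q$ as
variables, require them to be probability vectors, and require the objective to be at most
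zero. This gives a $(v+2\mu,m+2\mu+1)$-formulation of that edge polytope.
\end{proof}

The bound is not an artifact of costs that violate the triangle inequality. For a connected
graph $H$ with its shortest-path metric, the transport cost between $p$ and $q$ is a norm of
$p-q$, the \emph{earth mover's distance}. The unit ball of this norm is
$\mathcal{B}(H):=\conv\{\pm(\mathbf{e}_a-\mathbf{e}_b):ab\in E(H)\}$, where the $\mathbf{e}_a$ are now the
unit vectors indexed by the nodes of $H$. The usual flow formulation of $\mathcal{B}(H)$ has two
variables for each edge.

\begin{corollary}\label{cor:emd}
If $H$ has girth at least $7$, then every $(v,m)$-formulation of $\mathcal{B}(H)$ satisfies
$v+1\ge|E(H)|/(2^{16}\log^4(m+1))$.
\end{corollary}

\begin{proof}
Partition the nodes into $K$ and $I$ so that at least half of the edges cross. The crossing
edges form a bipartite graph $G$ of girth at least $8$. The valid inequality
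$\sum_{k\in K}x_k\le1$ describes the face of $\mathcal{B}(H)$ whose vertices are the
$\mathbf{e}_k-\mathbf{e}_i$ for the arcs $(k,i)$ of $G$. Changing the signs of the coordinates in $I$
turns this face into the edge polytope of $G$.
\end{proof}

\section{Random data}\label{sec:random}

In the experiments of \cite{QL2}, the entries $\bm{a}^k_i$ are independent and identically
distributed. We show that, for such data, \eqref{eq:balas} does not have the least possible
order of variables. The idea is to keep an individual variable only for each small entry.
The other entries are grouped into blocks, and each block gets one variable per row and one
per column. If small entries occur throughout the matrix, then each facet has only a few
exceptional coefficients. These can be spread over the blocks by hashing, in the manner of
perfect hash families \cite{FK}.

\begin{theorem}\label{thm:upper}
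Fix a positive integer $r$. Let $\tau>0$ and $\ell\in[\mu]$, and suppose that every
$\ell\times\ell$ submatrix of $(\bm{a}^k_i)$ has an entry that is at most $\tau$. Let
$E_0:=\{(k,i):\bm{a}^k_i<\tau\}$. Then $\D$ has a formulation with
$|E_0|+O(\nu\ell^{2+1/r}\log\nu)$ variables and $\nu^{O(r)}$ inequalities.
\end{theorem}

\begin{proof}
\emph{Colorings.} Let $b:=\lceil2(2\ell)^{1+1/r}\rceil$. A uniformly random coloring
$h:N_0\sqcup[d]\to[b]$ gives one color to more than $r$ nodes of a fixed set of $2\ell$ nodes with
probability at most $(2\ell)^{r+1}b^{-r}\le1/2$. There are at most $\nu^{2\ell}$ such sets. So there
is a family $\mathcal{H}$ of at most $\lceil2\ell\log\nu\rceil+1$ colorings such that, for each set of
at most $2\ell$ nodes, some $h\in\mathcal{H}$ uses each color at most $r$ times on that set.

\emph{Simple pairs.} Choose $S\subset[d]$ and $T\subset N_0$ with $|S|,|T|\le r$. Choose nonnegative
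parameters $\lambda$, $(\alpha'_i)_{i\in S}$ and $(M'_k)_{k\in T}$ such that
$\alpha'_i\le M'_k\bm{a}^k_i$ on $T\times S$. Extend them by
\begin{equation}\label{eq:simple}
\begin{aligned}
\alpha'_i&:=\min\bigl(\{\tau\lambda\}\cup\{M'_k\bm{a}^k_i:k\in T\}\bigr),&&\mbox{for }i\notin S,\\
M'_k&:=\max\bigl(\{\lambda\}\cup\{\alpha'_i/\bm{a}^k_i:i\in S\}\bigr),&&\mbox{for }k\notin T.
\end{aligned}
\end{equation}
We call the resulting $(\alpha',M')\in\R^d\times\R^{N_0}$ a \emph{simple pair}. It satisfies
\begin{equation}\label{eq:simplevalid}
\alpha'_i\le M'_k\bm{a}^k_i\,,\quad\mbox{for all }(k,i)\notin E_0\,.
\end{equation}
This holds by construction if $k\in T$ or $i\in S$. Otherwise,
$\alpha'_i\le\tau\lambda\le\bm{a}^k_iM'_k$\,.

\emph{The formulation.} Besides $x$ and $z$, we use nonnegative variables $y_{k,i}$ for
$(k,i)\in E_0$\,, and $\xi^h_{\beta,i}$ and $\zeta^h_{k,\gamma}$ for $h\in\mathcal{H}$,
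$\beta,\gamma\in[b]$, $i\in[d]$ and $k\in N_0$\,. Their number is $|E_0|+|\mathcal{H}|\,b\,\nu$, as
required. For each $h\in\mathcal{H}$, we impose
\begin{align}
|x_i|&\le\sum_{k:(k,i)\in E_0}y_{k,i}+\sum_{\beta\in[b]}\xi^h_{\beta,i}&&(i\in[d]),\label{eq:col}\\
z_k&\ge\sum_{i:(k,i)\in E_0}\bm{a}^k_iy_{k,i}+\sum_{\gamma\in[b]}\zeta^h_{k,\gamma}&&(k\in N_0),
\label{eq:row}\\
\sum_{i:h(i)=\gamma}\alpha'_i\,\xi^h_{\beta,i}&\le\sum_{k:h(k)=\beta}M'_k\,\zeta^h_{k,\gamma}
&&(\beta,\gamma\in[b]),\label{eq:block}
\end{align}
where \eqref{eq:block} is required for every simple pair.

\emph{Polynomially many inequalities suffice.} For fixed $S$ and $T$, the parameters range over
a pointed polyhedral cone in a space of dimension at most $2r+1$. Subdivide this cone by the
hyperplanes on which two terms of a minimum or maximum in \eqref{eq:simple} are equal. Together
with the hyperplanes that define the cone, there are $O(r^2\nu)$ of them. On each closed cell,
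$(\alpha',M')$ is linear in the parameters, so it suffices to impose \eqref{eq:block} for the
extreme rays of the cells. Each extreme ray is determined by at most $2r$ of the hyperplanes.
Summing over $S$, $T$, $h$, $\beta$ and $\gamma$, we get $\nu^{O(r)}$ inequalities.

\emph{Every point of $\D$ lifts.} Given a solution $y$ of \eqref{eq:balas}, keep its entries in
$E_0$\,, and set
\[
\xi^h_{\beta,i}:=\sum_{\substack{k:\,h(k)=\beta\\(k,i)\notin E_0}}y_{k,i}\,,\qquad
\zeta^h_{k,\gamma}:=\sum_{\substack{i:\,h(i)=\gamma\\(k,i)\notin E_0}}\bm{a}^k_iy_{k,i}\,.
\]
Then \eqref{eq:col} and \eqref{eq:row} restate \eqref{eq:balas}, and \eqref{eq:block} follows from
\eqref{eq:simplevalid}.

\emph{Every solution projects into $\D$.} By \eqref{eq:row}, $z_k\ge0$ for all $k\in N_0$\,. By
Theorem~\ref{thm:QL}, it remains to derive each $F(\alpha,s)$. Write $M_k:=M_k(\alpha)$, let
$\lambda$ be the $\ell$-th smallest of the $M_k$\,, and let
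\[
T^*:=\{k:M_k<\lambda\},\qquad S^*:=\{i:\alpha_i>\tau\lambda\}.
\]
Then $|T^*|<\ell$. Also $|S^*|<\ell$: otherwise, because $\ell$ rows have $M_k\le\lambda$, the
hypothesis would give such a row $k$ and an $i\in S^*$ with $\bm{a}^k_i\le\tau$, and then
$\alpha_i\le M_k\bm{a}^k_i\le\tau\lambda$. Choose an $h\in\mathcal{H}$ that uses each color at most $r$
times on $T^*\cup S^*$.

Fix $\beta$ and $\gamma$. Let $T$ consist of the rows of $T^*$ with color $\beta$, and $S$ of the
columns of $S^*$ with color $\gamma$. Let $(\alpha',M')$ be the simple pair with parameters
$\lambda$, $(\alpha_i)_{i\in S}$ and $(M_k)_{k\in T}$\,. A column $i\notin S$ of color $\gamma$ has
$\alpha_i\le\tau\lambda$, and $\alpha_i\le M_k\bm{a}^k_i$ for all $k$, so $\alpha_i\le\alpha'_i$\,. In the same
way, a row $k\notin T$ of color $\beta$ has $M_k\ge M'_k$\,. Because $\xi,\zeta\ge0$, it follows that
\eqref{eq:block} holds with $(\alpha,M)$ in place of $(\alpha',M')$. We sum over $\beta$ and $\gamma$,
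and use \eqref{eq:col} and \eqref{eq:row}, to get
\begin{align*}
\sum_i\alpha_i|x_i|&\le\sum_{(k,i)\in E_0}\alpha_iy_{k,i}+\sum_{\beta,i}\alpha_i\xi^h_{\beta,i}\\
&\le\sum_{(k,i)\in E_0}M_k\bm{a}^k_iy_{k,i}+\sum_{k,\gamma}M_k\zeta^h_{k,\gamma}
\ \le\ \sum_{k\in N_0}M_kz_k\,.
\end{align*}
This implies $F(\alpha,s)$.
\end{proof}

\begin{corollary}\label{cor:iid}
Fix $\varepsilon\in(0,1)$. Let the $\bm{a}^k_i$ be independent, with any common distribution on
$(0,\infty)$, which may depend on $n$ and $d$. With probability at least $1-2/\nu$, the hull $\D$ has
a formulation with $O(\nu\mu^{2/3+\varepsilon}\log\nu)$ variables and $\nu^{O(1/\varepsilon)}$
inequalities.
\end{corollary}

\begin{proof}
Let $\ell:=\lceil\mu^{1/3}\rceil$ and $p:=3(\ln\nu)/\ell$. Because $\nu\mu/2\le(n+1)d\le\nu\mu$, we have
\[
\nu\le p(n+1)d\le3\nu\mu^{2/3}\ln\nu.
\]
If $p\ge1$, then \eqref{eq:balas} is already small enough. Otherwise, let $\tau$ be the least
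number with $\Pr[\bm{a}^k_i\le\tau]\ge p$, so that $\Pr[\bm{a}^k_i<\tau]\le p$. The hypothesis of
Theorem~\ref{thm:upper} fails with probability at most $\nu^{2\ell}e^{-p\ell^2}=\nu^{-\ell}$. By
Chebyshev's inequality, $|E_0|>2p(n+1)d$ with probability at most $1/(p(n+1)d)\le1/\nu$. We apply
Theorem~\ref{thm:upper} with $r:=\lceil1/\varepsilon\rceil$.
\end{proof}

Corollary~\ref{cor:iid} cannot be improved to a near-linear bound.

\begin{corollary}\label{cor:iidlower}
Fix $\varepsilon\in(0,1/6)$, and let $\Lambda:=(n+1)d$ and $\kappa:=2\lceil1/\varepsilon\rceil^2$. Let the
$\bm{a}^k_i$ be independent, equal to $1$ with probability $p:=\Lambda^{-1/3-\varepsilon}$ and to $2$
otherwise. With probability tending to $1$ as $\Lambda\to\infty$, every $(v,m)$-formulation of $\D$
satisfies $v+1\ge\Lambda^{2/3-\varepsilon}/(2c_\kappa\log^4(m+1))$.
\end{corollary}

\begin{proof}
Because $v\ge\dim\D=n+d$, we may assume that $n+1$ and $d$ are at most $\Lambda^{2/3}$. Let $G$ be the
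graph of the entries equal to $1$, and let $h:=\lceil1/\varepsilon\rceil$. By Chebyshev's inequality,
$G$ has at least $\Lambda^{2/3-\varepsilon}/2$ arcs with probability tending to $1$. The probability
that two nodes on one side have $h$ common neighbors is at most
$\Lambda^{4/3}(\Lambda^{2/3}p^2)^h\le\Lambda^{-2/3}$. The probability that some row and column are joined
by $h$ internally disjoint paths of length $3$ is at most $\Lambda(\Lambda p^3)^h\le\Lambda^{-2}$.

Suppose that neither of these two events occurs, and fix a row and a column. A maximal family
of internally disjoint paths of length $3$ between them has at most $2(h-1)$ interior nodes.
Every path of length $3$ between them uses one of these nodes, and each such node lies on at
most $h-1$ of the paths. So $G$ is $\kappa$-thin. As in the proof of
Theorem~\ref{thm:explicit}(1), its edge polytope is an affine image of a face of $\D$, and
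Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
Let $n=d$, and consider formulations of polynomial size. The least number of variables has
exponent exactly $4/3$ for the data of Theorem~\ref{thm:explicit}. For the worst distribution of
independent and identically distributed data, the exponent lies between $4/3$ and $5/3$. For
arbitrary data, it lies between $4/3$ and $2$. We leave both gaps open. Our lower bound for
random data uses a two-valued distribution, and it does not cover the uniform distribution
used in \cite{QL2}.
\end{remark}

\end{document}
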